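# Synthesis forms of filter bank priors. Bounded, logarithmic and polynomial gaps.

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study how closely an analysis prior $\|Bu\|_1$ can be imitated by an $l^1$ synthesis prior with $M$ freely chosen atoms. The operator $B$ is a fixed undecimated bank of finitely supported filters, acting on scalar periodic images of side $n$. For every such bank in the plane we prove an alternative. Either the pseudo-inverse of $B$ reproduces the prior within a factor $O(\log n)$, or every dictionary loses a factor of at least $c\,n^{\vartheta}/\sqrt{\log M}$, with $\vartheta>0$. A curvature condition on the symbol decides between the two cases, and both occur. For elliptic banks in any dimension, we determine the order of the best factor for all $M\ge n^{d+1}$. It is bounded if the leading symbols of the filters are proportional. Otherwise it has order $1+\log n/\log\log M$.

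## 1. Introduction

Sparsity enters image restoration in two ways. An analysis prior penalizes the $l^1$-norm of filter responses. A synthesis prior penalizes the $l^1$-norm of coefficients in a dictionary. Weiss, Carlavan, Blanc-Féraud and Zerubia [13] treat both models and regard the first as slightly more general. They also point out that the synthesis term needs no smoothing, because soft thresholding handles it. One would therefore like to replace the first model by the second, using a well chosen dictionary.

Elad, Milanfar and Rubinstein [2] showed that an exact replacement exists, but its atoms are the vertices of a polytope and are usually far too numerous. Ortelli and van de Geer [9] construct exact dictionaries for total variation penalties. If a loss is allowed, the results of [1] imply that the Haar basis matches planar total variation within a factor $O(\log n)$.

The closest negative results come from Banach space theory. Kislyakov, Maksimov and Stolyarov [6] prove a non-isomorphism theorem for spaces of smooth functions, under a rank condition like that of Theorem 2 below. Quantitative results of the same family are known for transportation norms [8, 4]. They concern embeddings and isomorphisms, and do not limit redundant dictionaries with nonlinearly chosen coefficients.

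Our contribution is a classification of filter banks by the loss that such dictionaries must incur. In particular, a prior made of two fixed short filters can be a power of $n$ away from every synthesis prior of polynomial size.

Several tools are borrowed. Counting vertices with Gaussian vectors goes back to [3]. The bilinear estimate of Section 3 is in the spirit of [6, 11]. Riesz products are used for $L^1$ non-inequalities in [5]. Proposition 5 exploits the cancellation phenomenon of [12].

## 2. The problems considered

An image is a function $u:\mathbb Z_n^d\to\mathbb R$. A filter bank $B=(B_1,\dots,B_r)$ is given by
$$B_iu(x)=\sum_h b_i(h)u(x+h),$$
where the $b_i$ are real, finitely supported, independent of $n$ and not all zero. For a field $\mu:\mathbb Z_n^d\to\mathbb R^r$ we set $\|\mu\|_1=\sum_x|\mu(x)|$, with the Euclidean norm on $\mathbb R^r$. Another norm on $\mathbb R^r$ would only change constants. Throughout, $c$ and $C$ are positive constants depending only on $B$, and $n\ge n_0(B)$.

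Given a linear degradation $D$, data $u^0$ and $p\in\{1,2,\infty\}$, the analysis model is
$$\min_u\ \Psi(u),\qquad \Psi(u)=\|Bu\|_1+\lambda\|Du-u^0\|_p.\tag{1}$$
For a dictionary $\Phi=(\varphi_1,\dots,\varphi_M)$, the synthesis model is
$$\min_{y\in\mathbb R^M,\ v\in\ker B}\ \|y\|_1+\lambda'\|D(\Phi y+v)-u^0\|_p.\tag{2}$$
Both leave $\ker B$ unpenalized. Their priors are
$$R(u)=\|Bu\|_1,\qquad S(u)=\inf\{\|y\|_1:\ B\Phi y=Bu\}.$$
The *distortion* of $\Phi$ is the least $\alpha$ such that $R\le S\le\alpha R$ after a rescaling of $\Phi$. Let $\alpha_B(n,M)$ be the infimum of the distortions of dictionaries with at most $M$ atoms. Section 6 shows that distortion measures the worst loss in $\Psi$ caused by solving (2) instead of (1).

Let $E$ be the range of $B$. Distortion at most $\alpha$ means that the rescaled fields $\mu_l=B\varphi_l$ satisfy $\|\mu_l\|_1\le1$, and that each $\mu\in E$ equals $\sum y_l\mu_l$ with $\|y\|_1\le\alpha\|\mu\|_1$. In that case
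$$|\langle f,\mu\rangle|\le\alpha\|\mu\|_1\max_l|\langle f,\mu_l\rangle|\qquad\text{for all fields } f \text{ and all }\mu\in E.\tag{3}$$

The symbol of $B$ is $\hat b(\xi)=\sum_hb(h)e^{ih\cdot\xi}\in\mathbb C^r$. We write $\hat\mu(\xi)=\sum_x\mu(x)e^{-ix\cdot\xi}$ for $\xi$ in the frequency grid $(2\pi/n)\mathbb Z^d$ modulo $2\pi$. The orthogonal projection $BB^+$ onto $E$ is the Fourier multiplier
$$\Pi=\hat b\,\hat b^*/|\hat b|^2,\qquad \Pi=0\text{ where }\hat b=0.$$
Since $\mu=BB^+\mu$ on $E$, the $rn^d$ columns of the pseudo-inverse $B^+$ form a dictionary of distortion at most $\sqrt r\,\|BB^+\|_{1\to1}$.

Section 3 divides planar banks into *flat* and *curved* ones, by an inequality between three Puiseux exponents of the symbol.

**Theorem 1** *Let $d=2$ and let $B$ be any filter bank.*

*(a) If $B$ is flat, the columns of $B^+$ have distortion at most $C\log n$.*

*(b) If $B$ is curved, then with $\vartheta>0$ given by (6),*
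$$\alpha_B(n,M)\ge c\,\frac{n^{\vartheta}}{\sqrt{\log M}}\qquad\text{for all }M\ge2.$$

Now let $d$ be arbitrary and suppose that $B$ annihilates constants. Then
$$\hat b(\xi)=i^kP(\xi)+O(|\xi|^{k+1})$$
for some $k\ge1$ and a nonzero vector $P=(P_1,\dots,P_r)$ of real homogeneous polynomials of degree $k$. The *rank* of $B$ is the dimension of the span of the $P_i$. We call $B$ *elliptic* if $|\hat b(\xi)|\ge c|\xi|^k$ on $[-\pi,\pi]^d$.

**Theorem 2** *Let $B$ annihilate constants.*

*(a) If $B$ has rank at least two, then $\alpha_B(n,M)\ge c\log n/\log\log M$ for all $M\ge n$.*

*(b) If $B$ is elliptic, then $\alpha_B(n,M)\le C(1+\log n/\log\log M)$ for all $M\ge n^{d+1}$.*

*(c) If $B$ is elliptic of rank one, the columns of $B^+$ have distortion at most $C$.*

Since $\alpha_B\ge1$, parts (a) and (b) match for elliptic banks of rank at least two.

Section 3 proves Theorem 1. Sections 4 and 5 prove the lower and upper bounds of Theorem 2. Section 6 returns to restoration and gives examples.

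## 3. Planar filter banks

Let $d=2$, let $F=|\hat b|^2$ and let $Z$ be the zero set of $F$. Let $m$ be the real or imaginary part of an entry of $\Pi$. Off $Z$, it is a real analytic function divided by $F$, and $|m|\le1$.

Fix $\xi_0\in Z$. Affine coordinates $(\sigma,t)$ centred at $\xi_0$ are *admissible* if the lowest homogeneous part of $F$ does not vanish identically on the $t$-axis. In such coordinates, Weierstrass preparation and division give, near $\xi_0$,
$$F=\text{unit}\cdot\prod_l(t-\rho_l(\sigma)),\qquad m=h(\sigma,t)+\frac{G(\sigma,t)}{\prod_l(t-\rho_l(\sigma))}.\tag{4}$$
Here $h$ and $G$ are real analytic, and $G$ is a polynomial in $t$ of lower degree than the denominator. For small $\sigma>0$, the roots $\rho_l$ are convergent power series in some $\sigma^{1/q}$, by Puiseux's theorem. They are $O(\sigma)$ by admissibility.

Take a root $\rho=\gamma+i\delta$ with $\gamma,\delta$ real and $\delta>0$. Let $X\subset\mathbb C$ be the set of finite limits of the ratios $(\rho_l-\gamma)/\delta$ as $\sigma\to0$. For $\zeta\notin X$, each factor $\gamma+\zeta\delta-\rho_l$ is a fixed power of $\sigma^{1/q}$ times a holomorphic function of $(\sigma^{1/q},\zeta)$ that is nonzero at $\sigma=0$. Hence
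$$H(\sigma,\zeta):=m\big(\sigma,\gamma(\sigma)+\zeta\delta(\sigma)\big)=\sum_{e\in\mathbb N/q}\sigma^eH_e(\zeta),\tag{5}$$
with $H_e$ holomorphic off $X$. On each compact subset of $\mathbb C\setminus X$, the series converges uniformly for small $\sigma$. No negative power occurs, because $H$ is bounded for real $\zeta$.

We attach three exponents to the root:

- its *width* $\beta\ge1$, the leading exponent of $\delta$;
- its *bending* $\kappa\in(1,\infty]$, the leading exponent of $\gamma(\sigma)-\gamma'(0)\sigma$;
- its *oscillation* $a\in[0,\infty]$, the first $e$ for which $H_e$ is not constant.

We call $B$ *curved* if, for some $\xi_0$, admissible coordinates, $m$ and root,
$$\vartheta:=\frac{\beta-\kappa-2a}{4\beta}>0.\tag{6}$$
Otherwise $B$ is *flat*. Condition (6) says that $\Pi$ varies appreciably across a strip that bends by much more than its width.

For $f(\xi)=\int g(x)e^{ix\cdot\xi}dx$, put $\|f\|_A=\|g\|_{L^1}$. We use three standard facts:

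- This norm is submultiplicative, and invariant under modulations and affine changes of variables.
- If $f$ is supported in a ball of radius one, its periodization is a multiplier on $l^1(\mathbb Z_n^2)$ of norm at most $C\|f\|_A$.
- In one variable, $\|f\|_A\le C\|f\|_2^{1/2}\|f'\|_2^{1/2}$.

**Proposition 1** *If $B$ is flat, then $\|BB^+\|_{1\to1}\le C\log n$.*

*Proof.* Fix $m$, $\xi_0\in Z$ and admissible coordinates. For fixed small $\sigma>0$, the fraction in (4) has no real pole, since $m$ is bounded. For real $t$, it is therefore twice the real part of the sum of its principal parts in the upper half-plane.

Group the roots in that half-plane into classes whose mutual hyperbolic distances stay bounded as $\sigma\to0$. If $\gamma+i\delta$ represents a class, its members are the roots for which $(\rho_l-\gamma)/\delta$ has a limit in the open upper half-plane. Choose a circle $\Gamma$ in that half-plane surrounding these limits. By Cauchy's formula, the principal parts of the class add up to
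$$\frac1{2\pi i}\oint_\Gamma \tilde H(\sigma,\zeta)\,\frac{\delta(\sigma)}{t-\gamma(\sigma)-\zeta\delta(\sigma)}\,d\zeta,\qquad \tilde H=\sum_{e\ge a}\sigma^eH_e.\tag{7}$$
The terms of (5) with $e<a$ are constant in $\zeta$ and integrate to zero.

Let $\chi$ be smooth with compact support in $(0,\infty)$, and let $s$ be small. The integrand of (7), multiplied by $\chi(\sigma/s)$, equals
$$i\int_0^\infty e^{-iy(t-\gamma'(0)\sigma)}f_y(\sigma)\,dy,\qquad f_y=\chi(\sigma/s)\,\tilde H\,\delta\,e^{iy(\gamma-\gamma'(0)\sigma+\zeta\delta)}.$$
Uniformly in $\zeta\in\Gamma$,
$$|f_y|\le Cs^{a+\beta}e^{-cys^\beta},\qquad s|f_y'|\le Cs^{a+\beta}(1+ys^\kappa+ys^\beta)e^{-cys^\beta}.$$
The support of $f_y$ has length $O(s)$. So the $A$-norm of $\chi(\sigma/s)$ times (7) is at most
$$C\int_0^\infty s^{a+\beta}(1+ys^\kappa+ys^\beta)^{1/2}e^{-cys^\beta}dy\le Cs^a(1+s^{\kappa-\beta})^{1/2}\le C,$$
where the last step uses flatness. Thus, for any smooth $\chi_1$ compactly supported in $\{\sigma>0\}$, the function $\chi_1(\sigma/s,t/s)\,m$ agrees off $Z$ with a function of bounded $A$-norm.

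Four sectors $\{|t|<2\sigma\}$, each in admissible coordinates, cover the punctured plane around $\xi_0$. A smooth dyadic partition of unity splits $m$ near $\xi_0$ into pieces of the kind just treated. Only $O(\log n)$ pieces meet the frequency grid, since at most one grid point lies within distance $1/n$ of $\xi_0$. Away from $Z$, the function $m$ is smooth. By compactness, $m$ agrees on the grid, off $Z$, with a multiplier of norm $O(\log n)$.

It remains to multiply by the indicator of the complement of $Z$. By Laurent's theorem [7], the points of finite order in the zero set of a trigonometric polynomial lie in finitely many cosets of closed subgroups, each coset being contained in that zero set. Each coset meets the grid in a coset or not at all. The indicator of a coset is a multiplier of norm one. Hence $1-\mathbf 1_Z$ is a multiplier of norm at most $C$, uniformly in $n$. ∎

This proves Theorem 1(a). For part (b), we first show that a small dictionary cannot exist if all fields in $E$ are weak on some set of frequencies.

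**Proposition 2** *Let $W\ge0$ be a function on the frequency grid that vanishes on $Z$. Suppose that $\sum_\xi W|\hat\mu|^2\le V\|\mu\|_1^2$ for all $\mu\in E$, with $V>0$. Then, for $M\ge2$,*
$$\alpha_B(n,M)^2\ge \frac{c\sum_\xi W(\xi)}{V\log M}.$$

*Proof.* Let $g_\xi$ be independent complex Gaussian variables with independent standard real and imaginary parts. Set
$$g(x)=\operatorname{Re}\sum_\xi\sqrt{W(\xi)}\,g_\xi\,\frac{\hat b(\xi)}{|\hat b(\xi)|}\,e^{ix\cdot\xi}.$$
Then $g\in E$ and $\mathbb E\|g\|_2^2=n^2\sum W$. Each $\langle g,\mu_l\rangle$ is a centred Gaussian variable of variance at most $V$.

Apply (3) with $f=\mu=g$, and use $\|g\|_1\le n\|g\|_2$. This gives
$$\|g\|_2^2\le\alpha^2n^2\max_l\langle g,\mu_l\rangle^2.$$
The expectation of the maximum is at most $CV\log M$. ∎

**Proposition 3** *Suppose that (6) holds. Let $s=(C_1/n)^{1/\beta}$, with $C_1$ a large constant. Then the hypothesis of Proposition 2 holds for some $W$ with*
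$$\sum W\ge c\,n^2s^{1+\beta+a},\qquad V=Cn^2s^{1+\beta+(\beta-\kappa)/2}.$$

*Proof.* Choose a real $\tau_0\notin X$ with $H_a'(\tau_0)\ne0$. Replacing $m$ by $-m$ if necessary, we assume $H_a'(\tau_0)>0$. Then $\partial_\tau H(\sigma,\tau)\ge c\sigma^a$ for $\tau$ near $\tau_0$ and small $\sigma$.

Put $\gamma_*=\gamma+\tau_0\delta$ and $m_*(\sigma)=H(\sigma,\tau_0)$. Let $\chi\ge0$ be a nonzero smooth function supported in $(1,2)$. Let $\psi$ be a nonzero smooth odd function with small support and $\tau\psi(\tau)\ge0$. Define
$$w=\chi(\sigma/s)\,\psi\Big(\frac{t-\gamma_*(\sigma)}{\delta(\sigma)}\Big),\qquad W=w\,(m-m_*).$$
The support of $w$ avoids $Z$. The two factors of $W$ have the same sign, so $W\ge0$.

Since $\gamma_*$ and $\delta$ are Lipschitz, $W\ge cs^a$ on at least $cs^{1-\beta}$ disjoint discs of radius $cs^\beta$. For $C_1$ large, each disc contains at least $cn^2s^{2\beta}$ grid points. This proves the first estimate.

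For $\mu\in E$ we have $\hat\mu\hat\mu^*=|\hat\mu|^2\Pi$. So $m|\hat\mu|^2$ is, up to sign, the real or imaginary part of one component of $\hat\mu$ times the conjugate of a component. Expanding these products, and also $|\hat\mu|^2$, gives
$$\sum_\xi W|\hat\mu|^2\le 2\|\mu\|_1^2\max_{g\in\{1,m_*\}}\ \max_{x\in\mathbb Z^2}\Big|\sum_\xi g\,w\,e^{ix\cdot\xi}\Big|.\tag{8}$$
We claim that
$$\Big|\int g\,w\,e^{ix\cdot\xi}d\xi\Big|\le Cs^{1+\beta+(\beta-\kappa)/2}(1+s^\beta|x|)^{-3}.\tag{9}$$

Let $(y_1,y_2)$ be the coordinates of $x$ dual to $(\sigma,t)$, and let $\check\psi(Y)=\int\psi(\tau)e^{iY\tau}d\tau$. Up to a factor of constant modulus, the integral in (9) is
$$\int\chi(\sigma/s)\,g(\sigma)\,\delta(\sigma)\,\check\psi(y_2\delta(\sigma))\,e^{i(y_1\sigma+y_2\gamma_*(\sigma))}d\sigma.$$
Put $Y=s^\beta|y_2|$. Because $\check\psi(0)=0$, the amplitude has supremum and total variation at most $Cs^\beta Y(1+Y)^{-4}$. Because $\beta>\kappa>1$, we have $|\gamma_*''|\ge cs^{\kappa-2}$ on its support.

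Van der Corput's lemma [10, Ch. VIII] bounds $|\int Ae^{i\phi}|$ by $C(\min|\phi''|)^{-1/2}(\|A\|_\infty+\|A'\|_1)$. Here this gives
$$Cs^{1+\beta+(\beta-\kappa)/2}\,Y^{1/2}(1+Y)^{-4}.$$
That proves (9) when $|y_1|\le C|y_2|$ or $s^\beta|y_1|\le1$.

In the remaining case, the first derivative of the phase has modulus at least $|y_1|/2$. The $l$-th derivatives of the phase and of the amplitude are $O(|y_1|s^{1-l})$ and $O(s^{\beta-l})$ respectively. Three integrations by parts give the bound
$$Cs^{1+\beta}(s|y_1|)^{-3}=Cs^{1+\beta}s^{3(\beta-1)}(s^\beta|y_1|)^{-3},$$
which implies (9).

Since $ns^\beta\ge1$, Poisson summation and (9) bound the sums on the right of (8) by $Cn^2s^{1+\beta+(\beta-\kappa)/2}$. ∎

Propositions 2 and 3 give $\alpha_B^2\ge cs^{a-(\beta-\kappa)/2}/\log M\ge cn^{2\vartheta}/\log M$. This is Theorem 1(b).

## 4. Lower bound for banks of rank at least two

The Gaussian argument loses a factor $\sqrt{\log M}$, which is too much for Theorem 2(a). We replace the Gaussian field by a sum of $J$ bounded random waves at separated scales. This sum correlates strongly with some image, and weakly with every atom.

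Assume that $P_1$ and $P_2$ are linearly independent. Fix a unit vector $\nu$ with $P_1(\nu)\ne0$. For smooth $U$ on $\mathbb R^d$, Taylor's formula gives
$$|B_iU(x)|\le C\max_{|y-x|\le C}|\nabla^kU(y)|,\qquad |B_iU(x)-P_i(\partial)U(x)|\le C\max_{|y-x|\le C}|\nabla^{k+1}U(y)|.\tag{10}$$
The same holds for the adjoints $B_i^*$, with $(-1)^kP_i$ in place of $P_i$.

Let $K$ and $J$ be positive integers with $3K^{2J}\le n$. For $1\le j\le J$, put
$$\ell_j=K^{2(J-j+1)},\qquad \omega_j=K/\ell_j\le1/K.$$
Divide $\Omega=[0,\ell_1)^d$ into cubes of side $\ell_j$, called the cubes of level $j$. Fix a smooth function $\chi$ supported in $[1/8,7/8]^d$, with $0\le\chi\le1/2$ and $\chi=1/2$ on $[1/4,3/4]^d$. Let $\chi_Q$ be its copy on the cube $Q$. For signs $\varepsilon_Q$, set
$$g_Q=\chi_Q\cos(\omega_j\nu\cdot x)\quad(Q\text{ of level }j),\qquad f_j=\sum_{Q\text{ of level }j}\varepsilon_Qg_Q,\qquad f=\sum_{j=1}^Jf_j.$$

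**Proposition 4** *If $K\ge CJ$, then for every choice of signs there is an image $u$ with $|\langle f,B_1u\rangle|\ge cJ\,R(u)>0$.*

*Proof.* Write $f_j=a_j\cos(\omega_j\nu\cdot x)$, where $a_j=\sum\varepsilon_Q\chi_Q$ over the cubes of level $j$. Let $\pi_0=1$ and $\pi_j=\prod_{i\le j}(1+f_i)$. Since $1+f_i\ge1/2$ and the $\omega_i$ increase geometrically, $|\nabla^l\log\pi_j|\le C\omega_j^l$ for $1\le l\le k+1$. As $\omega_{j-1}=1/(K\ell_j)$, it follows that
$$|\nabla^l(\pi_{j-1}a_j)|\le C\ell_j^{-l}\pi_{j-1}.\tag{11}$$
It also follows that $\pi_{j-1}$ varies by a bounded factor over distances $O(\ell_j)$.

Let $[\,\cdot\,]$ denote the average over $\Omega\cap\mathbb Z^d$. Let $A$ be one of the amplitudes $a_j\pi_{j-1}$, $a_j^2\pi_{j-1}$, or $f_ia_j\pi_{j-1}$ with $i<j$. Then $|\nabla A|\le C\pi_{j-1}/\ell_j$. Summation by parts along an axis $e$ with $|\nu\cdot e|\ge d^{-1/2}$ gives
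$$\big|[A\cos(l\omega_j\nu\cdot x)]\big|\le C[\pi_{j-1}]/K,\qquad l=1,2.\tag{12}$$
In the same way, $[f_j]=O(1/K)$.

By (12), $[\pi_j]=(1+O(1/K))[\pi_{j-1}]$, so $1/2\le[\pi_j]\le2$ for all $j$. Again by (12), we have $[f_i(\pi_j-\pi_{j-1})]=O(1/K)$ for $i<j$, and
$$[f_j(\pi_j-1)]=\tfrac12[a_j^2\pi_{j-1}]+O(1/K)\ge c.$$
Summing these relations gives $[f(\pi_J-1)]\ge cJ-CJ^2/K$.

Now take
$$u=\sum_j\omega_j^{-k}\pi_{j-1}a_j\cos(\omega_j\nu\cdot x-k\pi/2).$$
By (10) and (11), $B_i$ maps the $j$-th term to $P_i(\nu)\pi_{j-1}f_j+O(\pi_{j-1}/K)$, with support in $\Omega$. Therefore
$$B_iu=P_i(\nu)(\pi_J-1)+e_i,\qquad [\,|e_i|\,]\le CJ/K.$$
Hence $R(u)\le C|\Omega|$. Since $|f|\le J$, we also get $|\langle f,B_1u\rangle|\ge(cJ-CJ^2/K)|\Omega|$. ∎

The next statement is where rank two is used. It says that no image can collect a large correlation from few cubes, even if these are nested.

**Proposition 5** *There are $\gamma\in(0,1)$ and $C_0$ with the following property. If $K^{\gamma/2}\ge C_0JL$ and $\Lambda$ is a set of at most $L$ cubes, of any levels, then every image $\varphi$ satisfies*
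$$\sum_{Q\in\Lambda}|\langle g_Q,B_1\varphi\rangle|\le C\,R(\varphi).$$

*Proof.* Extend $\varphi$ periodically to $\mathbb Z^d$. Put $\mathcal K\psi=(B_2^*\psi,-B_1^*\psi)$. Filters commute, so $\mathcal K\psi$ is orthogonal to $(B_1\varphi,B_2\varphi)$ whenever $\psi$ has compact support. We will add such fields to $(\sum_\Lambda\pm g_Q,0)$, for arbitrary signs, so as to make it bounded.

*Step 1: correctors.* Since $P_1$ and $P_2$ are independent, there are homogeneous polynomials $q_v$ of degree $k$, depending linearly on $v\in\mathbb R^2$, with $\mathcal Kq_v=v$. Fix a smooth even $\theta$ with $0\le\theta\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $\ell=\ell_j$, put
$$\eta(x)=(1+|x|^2/\ell^2)^{-\gamma/2},\qquad\tilde\eta(x)=\eta(x)\,\theta\big(x/(\sqrt K\ell)\big),\qquad Z_v=\mathcal K(q_v\tilde\eta).$$
Let $\epsilon=K^{-\gamma/2}$. Then $|\tilde\eta-\eta|\le\epsilon$ and
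$$|\nabla^l\tilde\eta|\le C(\gamma\eta+\epsilon)(\ell+|x|)^{-l},\qquad 1\le l\le k+1,$$
with $C$ independent of $\gamma$. Apply the first bound of (10) to the function $q_v\cdot(\tilde\eta-\tilde\eta(x))$ at the point $x$. It gives $|Z_v(x)-\tilde\eta(x)v|\le C(\gamma\eta(x)+\epsilon)|v|$. We fix $\gamma$ small, and obtain
$$|Z_v-\eta v|\le(\eta/2+C\epsilon)|v|,\qquad|\nabla Z_v|\le C|v|/\ell.\tag{13}$$
The second bound follows from (10) applied to $\nabla(q_v\tilde\eta)$. The field $Z_v$ is supported in $|x|\le3\sqrt K\ell$.

*Step 2: weights.* Let $z$ range over the centres of the cubes of $\Lambda$ of level $j$. We use the classical equilibrium potential. Maximize
$$2\sum_z t_z-\sum_{z,z'} t_zt_{z'}\eta(z-z')$$
over $t\ge0$. At a maximum, $U=\sum t_z\eta(\cdot-z)$ is at least $1$ at every centre, and equals $1$ where $t_z>0$. In particular $t_z\le1$.

Given $x$, let $z$ be the nearest centre with $t_z>0$. For every such centre $z'$ we have $|z-z'|\le2|x-z'|$, so $U(x)\le2^\gamma U(z)\le2$. We now halve the weights, so that $U\le1$ everywhere. Since $|\nabla\log\eta|\le1/\ell$, we have $U\ge1/A$ on these cubes, with $A=2e^{\sqrt d}$.

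*Step 3: induction on the levels.* Set $w_0=0$. With the correctors and weights of level $j$, define
$$w_j=w_{j-1}-\sum_zt_z\,Z_{w_{j-1}(z)}(\cdot-z)+\Big(\sum_{Q\in\Lambda\text{ of level }j}\pm g_Q,\ 0\Big).$$
We claim that $|w_j|\le A_j:=A+j/J$. Suppose this holds up to $j-1$. By (13) and $L\le K$, each step $i<j$ has added at most $C\omega_i$ to the Lipschitz constant. Thus $|\nabla w_{j-1}|\le C/(K\ell_j)$.

If $|x-z|\le\sqrt K\ell_j$, then $|w_{j-1}(x)-w_{j-1}(z)|\le CK^{-1/2}\le C\epsilon$. Otherwise $\eta(x-z)\le\epsilon$. In both cases, (13) gives
$$|Z_{w_{j-1}(z)}(x-z)-\eta(x-z)w_{j-1}(x)|\le\tfrac12A_{j-1}\eta(x-z)+C\epsilon.$$
Let $I$ be the indicator of the union of the cubes of $\Lambda$ of level $j$. Then
$$|w_j|\le(1-U)A_{j-1}+\tfrac12UA_{j-1}+CL\epsilon+\tfrac12I\le A_{j-1}+CL\epsilon.$$
This is at most $A_j$ if $C_0$ is large, which proves the claim.

No corrector is used at level $1$. So $w_J$ is supported in $[-\ell_1,2\ell_1)^d$, a cube of side at most $n$. Consequently
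$$\sum_\Lambda\pm\langle g_Q,B_1\varphi\rangle=\langle w_J,(B_1\varphi,B_2\varphi)\rangle\le(A+1)R(\varphi).\qquad ∎$$

*Proof of Theorem 2(a).* Take $L=\lceil(\log M)^3\rceil$ and $K=\lceil(\log M)^{10/\gamma}\rceil$. Let $J$ be the largest integer with $3K^{2J}\le n$. Then $J+1\ge c\log n/\log\log M$. As $\alpha_B\ge1$, we may assume $J\ge1$. Since $J\le\log M$, Propositions 4 and 5 apply.

Let $\varphi$ be an atom with $R(\varphi)\le1$, and put $c_Q=\langle g_Q,B_1\varphi\rangle$. Cubes of one level are disjoint, so $\sum|c_Q|\le J$. The $L$ largest values of $|c_Q|$ add up to at most $C$. Each remaining value is thus at most $C/L$, and their squares add up to at most $CJ/L$.

Choose the signs independently and uniformly. By Hoeffding's inequality, the remaining terms contribute more than $1$ to $|\langle f,B_1\varphi\rangle|$ with probability at most $2e^{-cL/J}<1/M$. So some choice of signs gives $|\langle f,B_1\varphi\rangle|\le C$ for all $M$ atoms. Inequality (3) and Proposition 4 then give $\alpha\ge cJ$. ∎

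## 5. Dictionaries for elliptic banks

We cut the spectrum into wide bands and show that each band splits into local pieces of small dimension. Nets of these pieces form the dictionary.

With $\theta$ as above, define periodic multipliers $\Theta_0=1$ and $\Theta_t(\xi)=\theta(2^t\xi)$ for $t\ge1$. Their norms on $l^1$ are uniformly bounded. Put $\Pi_t=(\Theta_t-\Theta_{t+1})\Pi$ and $T=\lceil\log_2n\rceil$. On the frequency grid, $\Pi=\sum_{t<T}\Pi_t$. Each $\Pi_t$ maps real fields into $E$.

Ellipticity gives $|\nabla^l\Pi|\le C|\xi|^{-l}$ for $l\le d+2$. By integration by parts, the kernel $k_t$ of $\Pi_t$ on $\mathbb Z^d$ is bounded by $C2^{-td}(1+2^{-t}|x|)^{-d-2}$. Its first differences obey the same bound with an extra factor $2^{-t}$. Hence, for every coordinate vector $e$,
$$\sum_x|x||k_t(x)|\le C2^t,\qquad\sum_x|k_t(x+e)-k_t(x)|\le C2^{-t}.\tag{14}$$

*Proof of Theorem 2(c).* Here $P(\xi)$ is always a multiple of one real unit vector $v$. The trigonometric polynomial $\hat b\hat b^*-|\hat b|^2vv^T$ vanishes to order at least $2k+1$ at the origin. So $|\nabla^l(\Pi-vv^T)|\le C|\xi|^{1-l}$. By the same kernel estimate, $(\Theta_t-\Theta_{t+1})(\Pi-vv^T)$ has norm $O(2^{-t})$ on $l^1$. Summing over $t<T$ and adding $(\Theta_0-\Theta_T)vv^T$ gives $\|BB^+\|_{1\to1}\le C$. ∎

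*Proof of Theorem 2(b).* Let $\tau=\lfloor(\log_2\log M)/(4d)\rfloor$ and $J=\lceil T/\tau\rceil$. For $0\le j<J$, put
$$V_j=\sum_{j\tau\le t<(j+1)\tau}\Pi_t,\qquad|||\mu|||=\sum_j\|V_j\mu\|_1,$$
and let $V_{-1}=V_J=0$. On $E$, the operator $V_j$ acts as $\Theta_{j\tau}-\Theta_{(j+1)\tau}$, so its norm there is at most $C$. Thus $|||\mu|||\le CJ\|\mu\|_1$ for $\mu\in E$.

Also $V_iV_j=0$ when $|i-j|\ge2$. Hence every $\mu\in E$ satisfies
$$\mu=\sum_jV_j\nu_j,\qquad\nu_j=(V_{j-1}+V_j+V_{j+1})\mu,\qquad\sum_j\|\nu_j\|_1\le3|||\mu|||.$$

Fix $j$ and let $\ell=2^{(j+1)\tau}$. Take a partition of unity $(\chi_z)$ made of tensor products of hat functions with knot spacing between $\ell/2$ and $\ell$. If $n\le\ell$, take the single function $1$. In both cases $\sum_z|\chi_z(x)-\chi_z(y)|\le C|x-y|/\ell$. By the first bound of (14),
$$\sum_z\|V_j(\chi_z\nu_j)\|_1\le\|V_j\nu_j\|_1+\sum_z\|V_j(\chi_z\nu_j)-\chi_zV_j\nu_j\|_1\le C\|\nu_j\|_1.\tag{15}$$

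Partition the torus into cells of side $\max(1,2^{(j-1)\tau})$, allowing a shorter last interval on each axis. Let $\nu_{j,z}$ be the field obtained from $\chi_z\nu_j$ by moving the mass of each cell to a fixed point of that cell. By the second bound of (14),
$$\sum_z\|V_j(\chi_z\nu_j-\nu_{j,z})\|_1\le C2^{-\tau}\|\nu_j\|_1.\tag{16}$$
The field $V_j\nu_{j,z}$ belongs to a subspace $E_{j,z}\subset E$ that does not depend on $\mu$ and has dimension at most $C4^{d\tau}\le C\sqrt{\log M}$.

By (15) and (16), $\sum_{j,z}\|V_j\nu_{j,z}\|_1\le C|||\mu|||$. Consider the remainder $\mu'=\mu-\sum_{j,z}V_j\nu_{j,z}$. Each error term in (16) lies in $E$ and meets at most three bands. Therefore
$$|||\mu'|||\le C2^{-\tau}|||\mu|||\le\tfrac12|||\mu|||.$$
Iterating on the remainder, we write $\mu=\sum\mu_{j,z}$ with $\mu_{j,z}\in E_{j,z}$ and $\sum\|\mu_{j,z}\|_1\le CJ\|\mu\|_1$.

The unit ball of $(E_{j,z},\|\cdot\|_1)$ has a $1/2$-net with at most $5^{\dim E_{j,z}}$ points. The absolute convex hull of this net contains the ball of radius $1/2$. Preimages under $B$ of all the net points thus form a dictionary of distortion at most $CJ$. Its size is at most $Jn^d\exp(C\sqrt{\log M})$, which is at most $M$ when $M\ge n^{d+1}$ and $n\ge n_0$. ∎

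## 6. Applications in image processing

Suppose that $R\le S\le\alpha R$ and $\lambda'=\lambda$. Then any image restored by (2) has energy at most $\alpha\min\Psi$. In the worst case this loss is real, and tuning $\lambda'$ does not remove it.

**Proposition 6** *Let $\Phi$ have finite distortion $\alpha$, let $\lambda=1$ and let $p\in\{1,2,\infty\}$. There are $D$ and $u^0$ with $\min\Psi\le1$ such that, for every $\lambda'>0$, every image $\bar u=\Phi y+v$ restored by (2) has $\Psi(\bar u)\ge\alpha/16-1$.*

*Proof.* Rescale $\Phi$ so that $R\le S\le\alpha R$. Choose $u_1$ and $u_2$ with $R(u_1)=S(u_1)=R(u_2)=1$ and $S(u_2)=\alpha$. Put $t=\alpha/4$. Let $D$ have kernel $\ker B+\mathbb R(tu_1-u_2)$, and scale it so that $\|Dw\|_p\ge\min_{w'\in\ker D}S(w-w')$ for all $w$. Let $u^0=Du_2$, so that $\Psi(u_2)=1$.

The image $tu_1$ has cost $t$ in (2), so $S(\bar u)\le t$. Modulo $\ker B$, we can write
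$$\bar u=(1-\varsigma)u_2+\varsigma tu_1+e,\qquad R(e)\le S(e)\le\|D\bar u-u^0\|_p.$$
If $S(e)\ge t/4$, we are done. Otherwise $\alpha|1-\varsigma|\le t(5/4+|\varsigma|)$, which forces $|1-\varsigma|\le3/4$. Then $\Psi(\bar u)\ge R(\bar u)+R(e)\ge t/4-3/4$. ∎

Each of the three regimes contains simple priors.

- **Bounded gap.** The discrete Laplacian, alone or together with any differences of order three or more, is elliptic of rank one. Every elliptic bank in dimension one also has rank one.

- **Logarithmic gap.** For $d\ge2$, the bank of all forward differences of a given order is elliptic of rank at least two. This covers total variation and Hessian priors. The same holds for the high-pass channels of undecimated Haar or piecewise linear framelets with a fixed number of levels. Dictionaries of polynomial size have best distortion of order $\log n/\log\log n$. Distortion $\alpha$ requires at least $\exp(n^{c/\alpha})$ atoms.

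- **Polynomial gap.** Let $\partial_1,\partial_2$ be the centred differences, with symbols $i\sin\xi_1$ and $i\sin\xi_2$. For $N\ge4$, take $B=(\partial_1^N,\ \partial_2+\partial_1^3)$. At the origin, $F$ has the root $\rho=\arcsin(\sin^3\sigma+i\sin^N\sigma)$, so $\beta=N$ and $\kappa=3$. For $m=\Pi_{11}$ we find $H_0=1/(1+\zeta^2)$, so $a=0$. Therefore
$$\alpha_B(n,M)\ge c\,\frac{n^{(N-3)/(4N)}}{\sqrt{\log M}}.$$

We have not determined the exact exponent for curved banks, nor the exact order for flat banks that are not elliptic. Decimated transforms, such as the dual-tree wavelets used in [13], are outside the class treated here.
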